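# Path Regularization: The Best Polynomial-Time Approximation Ratio for Deep Parallel ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex reformulations of path regularized parallel ReLU networks have size exponential in the rank of the data. We determine how close to the global optimum one can get in polynomial time. Let $n$ be the number of samples and $\rho$ the inverse regularization strength, normalized by the data, the loss and the widths. For every fixed depth $L\ge3$ and all widths (at least three in the first layer), the best ratio is
$$\min\{\rho,\ (n\rho)^{1/3},\ n\}$$
up to a factor $n^{\epsilon}$. The upper bound holds for arbitrary data. It uses a semidefinite program to choose a random sketch of constant rank, on which training is exact. The lower bound assumes the hardness of Learning With Errors, and in the last regime only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It rests on a width-independent estimate of the path norm needed to fit data arranged on many scales. As a corollary, the approximation threshold for interpolation with minimum weight decay in standard $L$-layer networks is $n^{2/L}$.

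## 1 Introduction

Ergen and Pilanci [1] gave a convex formulation of three-layer parallel ReLU networks trained with the path regularizer of [3]. Its size is exponential in the rank of the data, so they proposed truncating the data to rank $r$. They bounded the resulting objective by $(1+\rho_r)^2$ times the optimum, where $\rho_r$ is proportional to the first discarded singular value divided by the regularization coefficient. This ratio diverges as the regularization weakens, unless $r$ grows, and $r$ appears in the exponent of the running time.

Is this a limitation of truncation, or of the training problem? We find the best ratio available to any polynomial-time algorithm, as a function of $n$ and $\rho=\rho_0$. Truncation turns out to be essentially optimal up to $\rho=\sqrt n$. Beyond that point a different low-rank approximation has a polynomially better guarantee, which is again optimal.

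## 2 Parallel Neural Networks

**Table 1.** Polynomial-time approximation of regularized ReLU training. Here $\Psi=\min\{\rho,(n\rho)^{1/3},n\}$.

| | Networks | Data | Ratio achieved | Ratio ruled out |
|---|---|---|---|---|
| [4] | 2 layers | negatively correlated | $\sqrt{\pi/2}$ | $\sqrt{84/83}$ |
| [5] | 2 layers | Gaussian | $O(\sqrt{\log n})$ | – |
| [1] | 3 layers, fixed widths | arbitrary | $(1+\rho_r)^2$, $r$ fixed | – |
| **This paper** | $L\ge3$ layers, any widths with $m_1\ge3$ | arbitrary | $O(n^{\epsilon}\Psi)$ | $n^{-\epsilon}\Psi$ |

**Notation and preliminaries.** The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Unmarked norms are Euclidean, and $t_+=\max\{t,0\}$. The letter $C$ denotes constants that depend only on parameters declared fixed.

A parallel network with hidden widths $m_1,\dots,m_{L-1}$ computes
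$$f_\theta(X)=\sum_{k=1}^K\big((XW_{1k})_+\cdots W_{(L-1)k}\big)_+w_{Lk}.$$
The number $K$ of sub-networks is unrestricted. A path $\pi$ selects a sub-network and one neuron in each of its hidden layers, so each sub-network has $M=m_1\cdots m_{L-1}$ paths. Let $w_\pi\in\mathbb R^d$ be the weight vector of the first neuron of $\pi$, multiplied by all later weights on $\pi$. The regularizer of [1] and the $\ell_1$ path norm are
$$\mathcal R(\theta)=\sum_k\Big(\sum_{\pi\text{ in sub-network }k}\|w_\pi\|^2\Big)^{1/2},\qquad \mathcal R_1(\theta)=\sum_\pi\|w_\pi\|.$$
As in [1], we regard convex programs of polynomial size as solvable in polynomial time and suppress the solver tolerance.

### 2.1 Our Contributions

- We give a polynomial-time algorithm with ratio $O(n^\epsilon\Psi)$ on arbitrary data. The exponent of its running time does not depend on the rank, the depth or the widths (Theorem 1).
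- We prove a matching lower bound in all three regimes, at every fixed depth and for all widths (Theorem 2).
- We prove that ratio $n^{1-\epsilon}$ is NP-hard under randomized reductions, again at every fixed depth and for all widths (Theorem 3).
- We deduce the threshold for standard deep networks with weight decay (Corollary 1).

### 2.2 Overview of Our Results

The training problem is
$$p^*=\inf_\theta\ \mathcal L(f_\theta(X),y)+\beta\mathcal R(\theta).\tag{1}$$
The loss is convex, nonnegative and $R$-Lipschitz in its first argument. We allow $R=\infty$, which covers the squared loss. Duplicating neurons lowers $\mathcal R$, so we normalize:
$$\bar{\mathcal R}=\sqrt M\,\mathcal R,\qquad \bar\beta=\beta/\sqrt M,\qquad \rho_r=R\sigma_{r+1}/\bar\beta,\qquad \rho=\rho_0 .$$
Then $\beta\mathcal R=\bar\beta\bar{\mathcal R}$. For $L=3$, $\rho_r$ is the quantity in [1, Theorem 2].

**Lemma 1.**

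1. Every network satisfies $\mathcal R_1\le\bar{\mathcal R}$ and $|f_\theta(x)-f_\theta(x')|\le\sum_\pi|w_\pi^T(x-x')|$.
2. For any $L\ge2$ and any widths, one sub-network computes $\pm(v^Tx)_+$ with $\bar{\mathcal R}=\|v\|$.
3. If $L\ge3$ and $m_1\ge3$, one sub-network computes $\pm\big(\sum_{j=1}^3\pm(v_j^Tx)_+\big)_+$ with $\bar{\mathcal R}\le3\sum_j\|v_j\|$.

Part 1 gives $\|f_\theta(X)\|\le\sigma_1\bar{\mathcal R}(\theta)$. Hence the zero network has ratio at most $\max\{1,\rho\}$, and we assume $\rho\ge1$ from now on.

On instances with $\rho\le n^a$, our results identify the optimal exponent of $n$ in the approximation ratio as
$$\psi(a)=\begin{cases}a,&0<a\le1/2,\\ (1+a)/3,&1/2\le a\le2,\\ 1,&a\ge2.\end{cases}$$
For example, take unit-norm samples, the averaged hinge loss and $\bar\beta=1/n$. The guarantee of [1] can then be close to $n^2$, whereas the optimal exponent is $2/3$.

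## 3 Parallel networks with $L$ layers

### 3.1 Polynomial-time training by a learned sketch

Fix $\epsilon>0$ and an even integer $\kappa$ with $2/(\kappa-1)\le\epsilon$. The algorithm has three steps.

**Step 1.** Solve the following program over $z\in\mathbb R^n$, $\Sigma\in\mathbb R^{d\times d}$ and $g_{ij}\in\mathbb R^d$, $i,j\in[n]$:
$$\min\ \mathcal L(z,y)+\bar\beta\operatorname{tr}\Sigma\quad\text{s.t.}\quad g_{ij}^Tx_i\ge z_i,\quad g_{ij}^Tx_j\le z_j,\quad\begin{pmatrix}\Sigma&g_{ij}\\ g_{ij}^T&\operatorname{tr}\Sigma\end{pmatrix}\succeq0.\tag{2}$$

**Step 2.** If $\Sigma=0$, return the zero network. Otherwise draw $S\in\mathbb R^{\kappa\times d}$ with independent rows from $N(0,\Sigma/\operatorname{tr}\Sigma)$.

**Step 3.** A *chart* is one of the $2\kappa$ maps $T(u)=(u_{-c},(\pm u_c)_+)$ on $\mathbb R^\kappa$, where $u_{-c}$ omits coordinate $c$. A *sketch network* is a finite sum
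$$\phi(u)=\sum_j\pm\big(v_j^TT_j(u)\big)_+,\qquad \operatorname{cost}(\phi)=\sum_j\|v_j\|,$$
with charts $T_j$. Return $x\mapsto\phi(Sx)$, where $\phi$ minimizes
$$\mathcal L\big((\phi(Sx_i))_{i},y\big)+9\bar\beta\|S\|_F\operatorname{cost}(\phi).\tag{3}$$

Problem (3) is a two-layer problem on features of constant dimension, so the convex program of [2] solves it exactly. The analysis rests on the following bounds.

**Proposition 1.** Let $u_1,\dots,u_n\in\mathbb R^\kappa$ and $z\in\mathbb R^n$ satisfy
$$|\lambda z_i-\mu z_j|\le\|\lambda u_i-\mu u_j\|\qquad\text{for all }i,j\text{ and all }\lambda,\mu\ge0.$$

(a) Some sketch network of cost at most $Cn$ has $\phi(u_i)=z_i$ for all $i$.

(b) For each $\tau\in(0,1]$, some sketch network of cost at most $C\sqrt{n/\tau}$ has $|\phi(u_i)-z_i|\le C\tau\|u_i\|$ for all $i$.

**Theorem 1.** Let $L\ge3$ and $m_1\ge3$. The algorithm runs in time $n^{O(1/\epsilon)}$ times a polynomial in the input size, the depth and the widths. With probability at least $1/2$, it returns a network of the prescribed architecture whose objective in (1) is at most
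$$C_\epsilon\,n^\epsilon\min\{\rho,(n\rho)^{1/3},n\}\;p^*.$$
The constant $C_\epsilon$ depends only on $\epsilon$.

Repeating Steps 2 and 3 makes the failure probability exponentially small.

**Remark 1.** The square in the guarantee of [1] can be removed. Let $X_r$ be the rank-$r$ truncation. Lemma 1 gives $\|f_\theta(X)-f_\theta(X_r)\|\le\sigma_{r+1}\bar{\mathcal R}(\theta)$, so the optimum on $X_r$ is at most $(1+\rho_r)p^*$. Projecting the first-layer weights onto the row space of $X_r$ attains that value on $X$. Since $\rho_r\le\rho$, Theorem 2 below rules out any guarantee of the form $O((1+\rho_r)^{1-\epsilon})$.

### 3.2 Representational power: Layers versus scales

The lower bounds use data made of clusters within clusters. Let $\mathcal V\subseteq\mathbb R^\nu$ be a subspace. Let $P$ and $Q$ be finite multisets in its unit ball, with labels $y(p)\in\{\pm1\}$ on $Q$. The *nested dataset* with $h$ levels and ratio $\eta$ has, for every $(p_0,\dots,p_h)\in P^h\times Q$, the sample
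$$\Big(\sum_{j=0}^h\eta^jp_j,\ 1\Big)\in\mathbb R^{\nu+1}\qquad\text{with label }y(p_h).$$

For $\gamma,\vartheta\in(0,1]$, call $P$ *$(\gamma,\vartheta)$-scattered* if every slab $\{p:|u^Tp-b|\le\gamma\}$, with $u$ a unit vector in $\mathcal V$, contains at most a fraction $\vartheta$ of $P$.

Let $\mathcal F_1$ be the affine functions on $\mathcal V$ with gradient norm at most one. Let $\mathcal F_{l+1}$ consist of the finite sums
$$b+\sum_ia_ig_i+\sum_ia_i'(g_i')_+,\qquad b\in\mathbb R,\quad g_i,g_i'\in\mathcal F_l,\quad\sum_i(|a_i|+|a_i'|)\le1.$$
Write $\langle y,g\rangle=|Q|^{-1}\sum_{p\in Q}y(p)g(p)$ and $\omega=\sup_{g\in\mathcal F_L}\langle y,g\rangle$.

**Proposition 2.** Suppose $P$ is $(\gamma,\vartheta)$-scattered, $\eta=\gamma/4$, and $\langle y,\cdot\rangle$ vanishes on affine functions. On the nested dataset, every $L$-layer network of any widths satisfies
$$\frac1n\,y^Tf_\theta(X)\le\omega\,(\eta\vartheta)^h\Big(\frac{5h+2}{\gamma\vartheta}\Big)^{L-1}\mathcal R_1(\theta).$$

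The factor $\eta^h$ only reflects the size of the smallest clusters. The content of the bound is that each level costs a further factor $\vartheta$. When $\gamma$ is a fixed power of $\vartheta$, one layer can recover this loss for only boundedly many levels, however wide it is.

### 3.3 Matching lower bounds

**Assumption 1 (Learning With Errors, LWE).** Fix any $c\ge7$ and let $q$ be the least prime above $\nu^c$. No randomized polynomial-time algorithm distinguishes, with constant advantage, polynomially many independent samples of the following two kinds:

- uniform points of $\{0,\dots,q-1\}^\nu$;
- points $(\mathbf a,\ \mathbf a^T\mathbf s+e\bmod q)$ with $\mathbf a$ uniform.

The errors $e$ and the coordinates of the common secret $\mathbf s\in\mathbb Z^{\nu-1}$ are independent rounded Gaussians of standard deviation $\sqrt\nu$.

By [7, 8], this assumption holds unless worst-case lattice problems have polynomial-factor approximations in quantum polynomial time.

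We use the losses $\frac1n\sum_i(1-y_iz_i)_+$, $\frac1n\|z-y\|_1$ and $n^{-1/2}\|z-y\|$. Each has $R=n^{-1/2}$.

**Theorem 2.** Fix $L\ge2$, $a>0$, $\epsilon>0$ and one of these losses. Let the widths be any efficiently computable functions of $n$. Under Assumption 1, no randomized polynomial-time algorithm approximates $p^*$ within a factor $n^{\psi(a)-\epsilon}$ on all instances with $\rho\le n^a$ and $d\le n^\epsilon$. For the squared loss and unrestricted $\beta$, the same holds with factor $n^{1-\epsilon}$.

**Theorem 3.** For the hinge loss and $a\ge2$, Theorem 2 holds with Assumption 1 replaced by $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

In both reductions, the good solution is a two-layer network, and the opposite case is bounded through $\mathcal R_1$. Hence, at fixed $\bar\beta$, hardness persists even if the algorithm may use any constant depth and any widths while competing only against two-layer networks.

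**Corollary 1.** Fix $L\ge3$. Consider minimizing $\sum_l\|W_l\|_F^2$ over standard $L$-layer ReLU networks of unrestricted width that interpolate the data. For every $\epsilon>0$, ratio $O(n^{2/L+\epsilon})$ is achievable in randomized polynomial time. Under Assumption 1, ratio $n^{2/L-\epsilon}$ is not.

## 4 Related Work

Exact convex programs for two-layer networks are due to [2], and the question studied here comes from [1]. For two layers, Wang and Pilanci [4] proved constant-factor NP-hardness and gave algorithms whose ratios depend on the geometry of the data. Kim and Pilanci [5] treated Gaussian inputs. Bach [6] showed that the step of adding one neuron is hard, and developed the harmonic analysis used in Appendix A.2. Results on prescribed finite architectures, such as [15, 16], do not give bounds for (1), where $K$ is unrestricted.

Cryptographic hardness of learning shallow networks is well established [9, 10], and its relevance to norm-bounded networks is noted in [3]. The range $a\le1/2$ of Theorem 2 is a quantitative form of that argument. It uses Regev's encryption [7] and the view of LWE samples as hidden parallel hyperplanes [11]. The Rademacher bound behind that argument stops at ratio $\sqrt n$. Proposition 2 is what takes us further.

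The closest precursor of Proposition 2 is Safran's depth hierarchy [12], which also nests small copies at points in general position. That proof counts neurons: a narrow first layer is affine on most copies. With unlimited width, no layer need be affine on any copy, so we track weight instead.

Lemma 3 follows the sparse-vector reduction of Bhattiprolu, Guruswami, Lee and Ren [13], which builds on [14]. We need a version that tolerates inverse-polynomial perturbations, and we prove it in full. The constraints in (2) are in the spirit of Lipschitz summing operators [17]. The distortion of random projections to constant dimension goes back to [18].

## 5 Concluding Remarks

Under LWE, the polynomial-time approximability of (1) has three regimes, with transitions at $\rho=\sqrt n$ and $\rho=n^2$. After normalization, neither width nor any fixed depth changes them. Training exactly on a low-rank approximation, as proposed in [1], attains the optimal exponent throughout, provided the approximation is chosen by (2).

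Three questions remain. Our lower bound for $a<2$ is cryptographic, and we do not know whether NP-hardness holds there. The lower bounds fix the depth, although Theorem 1 does not. Finally, we do not know whether $\rho$ can be replaced by $\rho_r$ in the middle regime.

## A Appendix

### A.1 Proof of Lemma 1

The inequality $\mathcal R_1\le\bar{\mathcal R}$ is Cauchy–Schwarz over the $M$ paths of each sub-network. The second inequality follows by induction on the layers from $|s_+-t_+|\le|s-t|$.

For part 3, let $t=\lfloor m_1/3\rfloor$. Place $t$ copies of each $v_j/t$ in the first layer, and set the unused neurons to zero. Connect these copies to every second-layer neuron with the required signs. Give all edges leaving layer $l\ge2$ the weight $1/m_l$, with the overall sign at the output. Then
$$\bar{\mathcal R}^2=(m_1/t)\sum_j\|v_j\|^2\le5\sum_j\|v_j\|^2.$$
Part 2 is the same construction with $m_1$ copies of $v/m_1$. ∎

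### A.2 Proof of Proposition 1

Constants depend only on $\kappa$. If $u_i=0$ then $z_i=0$, so we discard such points.

**Reduction to one chart.** The $2\kappa$ open cones $\{\pm u_c>\|u\|_\infty/2\}$ cover $\mathbb R^\kappa\setminus\{0\}$. Take a smooth partition of unity subordinate to them and homogeneous of degree zero. It suffices to fit $\chi(u_i)z_i$ for one member $\chi$, say the one supported in $\{u_\kappa>\|u\|_\infty/2\}$. We use the chart $T(u)=(u_{-\kappa},(u_\kappa)_+)$.

For each $i$ with $u_{i\kappa}>0$, write $u_i=u_{i\kappa}(\xi_i,1)$. Let $E\subset\mathbb R^{\kappa-1}$ be the set of these $\xi_i$. By hypothesis, $\xi_i\mapsto z_i/u_{i\kappa}$ is well defined, 1-Lipschitz, and bounded in absolute value by $\|(\xi_i,1)\|$. Therefore
$$F(\xi_i)=\chi(\xi_i,1)\,z_i/u_{i\kappa}$$
is $C$-Lipschitz on $E$, bounded by $C$, and zero outside $[-2,2]^{\kappa-1}$.

For smooth $G$ supported in $[-4,4]^{\kappa-1}$, define $\hat G(\xi,s)=|s|G(\xi/s)$, with value zero at $s=0$. This function is even, 1-homogeneous and smooth on the sphere. Let $N(G)$ be the infimum of the total variations of signed measures $\varphi$ on the unit sphere with
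$$\hat G(u)=\int(v^Tu)_+\,d\varphi(v).$$
The value $\hat G(T(u_i))$ is $u_{i\kappa}G(\xi_i)$ if $u_{i\kappa}>0$, and zero otherwise. By Carathéodory's theorem, a sketch network of cost at most $2N(G)$ takes these $n$ values. It remains to approximate $F$ on $E$ by functions with small $N(G)$.

**Two bounds on $N$.** The operator with kernel $(v^Tu)_+$ on $\mathbb S^{\kappa-1}$ acts on spherical harmonics of even degree $k$ by a nonzero scalar of magnitude $\Theta((1+k)^{-(\kappa+2)/2})$ [6, Appendix D]. Inverting it gives a density whose $L^2$ norm is at most $C\|\hat G\|_{H^{(\kappa+2)/2}(\mathbb S^{\kappa-1})}$. The maps $\xi\mapsto\pm(\xi,1)/\|(\xi,1)\|$ are smooth coordinates on the fixed support. Hence
$$N(G)\le C\|G\|_{H^{(\kappa+2)/2}(\mathbb R^{\kappa-1})}.\tag{4}$$

Next, let $G(\xi)=r\,b((\xi-c)/r)$ with $0<r\le1$ and $\|c\|\le C$. Then $\hat G(\xi,s)=\hat b(\xi-cs,rs)$, which is $\hat b$ composed with a linear map of bounded norm. Hence
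$$N(G)\le CN(b).\tag{5}$$

**A Whitney-type expansion.** Fix a smooth $b\ge0$, supported in $(-1,1)^{\kappa-1}$, whose integer translates sum to one. For $j\ge0$ and $c\in2^{-j}\mathbb Z^{\kappa-1}$, put $b_{j,c}(\xi)=b(2^j(\xi-c))$. Call $(j,c)$ active if the cube $c+2^{-j}(-1,1)^{\kappa-1}$ meets $E$, and choose a point $\xi_{j,c}$ in the intersection. Define
$$F_j=\sum_{c\text{ active}}F(\xi_{j,c})\,b_{j,c}.$$
On $E$ the active functions at each level sum to one. Thus $|F_j-F|\le C2^{-j}$ on $E$, and $F_j=F$ on $E$ for large $j$. Also $N(F_0)\le C$.

On $E$, the difference $F_{j+1}-F_j$ equals
$$G_j=\sum_{c,c'}\big(F(\xi_{j+1,c'})-F(\xi_{j,c})\big)\,b_{j,c}\,b_{j+1,c'},$$
where the sum is over active pairs whose cubes intersect. There are at most $Cn$ terms, with bounded overlap, and the nonzero ones are supported in $[-4,4]^{\kappa-1}$.

Put $a_{j,c,c'}=2^j\|\xi_{j+1,c'}-\xi_{j,c}\|\le C$. Each term is $2^{-j}\tilde b(2^j(\xi-c))$ times a coefficient of magnitude at most $Ca_{j,c,c'}$, where $\tilde b$ belongs to a fixed finite family.

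**Part (b).** The order $(\kappa+2)/2$ is an integer, so bounded overlap gives
$$\|G_j\|_{H^{(\kappa+2)/2}}^2\le Cn\,2^{-2j}\,2^{j(\kappa+2)}\,2^{-j(\kappa-1)}=Cn2^j.$$
Choose $J$ with $2^{-J}\le\tau<2^{1-J}$. The function $F_0+\sum_{j<J}G_j$ is within $C\tau$ of $F$ on $E$. By (4), it has $N\le C\sqrt{n/\tau}$.

**Part (a).** By (5), it suffices to prove $\sum_{j,c,c'}a_{j,c,c'}\le Cn$. Order $E$ by repeatedly choosing a point farthest from those already chosen. Let $r_i$ be the distance from the $i$th point to its predecessors, with $r_1=\infty$. These distances are nonincreasing.

Consider a term with $\delta=\|\xi_{j+1,c'}-\xi_{j,c}\|>0$. Every point of $E$ is within distance less than $\delta/3$ of the initial segment $\{i:r_i\ge\delta/3\}$. Approximating the two endpoints gives two distinct points of that segment, at distance at most $2\delta$. The later one, with index $i$, has $\delta/3\le r_i\le2\delta$. Charge the term to $i$.

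The charge is at most $3\cdot2^jr_i$. Moreover, $2^jr_i\le C$, and the $i$th point is within $C2^{-j}$ of $c$. So each index receives at most $C$ charges per level, for a total of at most
$$C\sum_{j:\,2^jr_i\le C}2^jr_i\le C.$$
Summing over $i$ proves the claim. ∎

### A.3 Proof of Theorem 1

**Program (2) is a relaxation.** Given a network, let $z=f_\theta(X)$ and
$$\Sigma=\sum_{w_\pi\ne0}\frac{w_\pi w_\pi^T}{\|w_\pi\|},\qquad\mathcal G=\Big\{\sum_\pi s_\pi w_\pi:\ |s_\pi|\le1\Big\}.$$
Then $\operatorname{tr}\Sigma=\mathcal R_1(\theta)$, and Cauchy–Schwarz gives $gg^T\preceq(\operatorname{tr}\Sigma)\Sigma$ for $g\in\mathcal G$. By homogeneity and Lemma 1,
$$\lambda z_i-\mu z_j\le\max_{g\in\mathcal G}g^T(\lambda x_i-\mu x_j)\qquad(\lambda,\mu\ge0,\ \lambda+\mu=1).$$
By the minimax theorem, a single $g_{ij}\in\mathcal G$ works for all such $(\lambda,\mu)$. It satisfies the constraints of (2).

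From now on let $(z,\Sigma)$ be optimal in (2), and let $t=\operatorname{tr}\Sigma$. We have shown that
$$\mathcal L(z,y)+\bar\beta t\le p^*.\tag{6}$$
If $t=0$, then $z=0$ and the zero network is optimal. Assume $t>0$.

**The sketch.** Put $\tilde x_i=(\Sigma/t)^{1/2}x_i$. The constraints for $g_{ij}$ and $g_{ji}$ give
$$|\lambda z_i-\mu z_j|\le t\|\lambda\tilde x_i-\mu\tilde x_j\|\qquad(\lambda,\mu\ge0).$$
Write $u_i=Sx_i=G\tilde x_i$, where $G$ is a standard Gaussian matrix.

On a plane containing $\tilde x_i$ and $\tilde x_j$, the map $G$ is a $\kappa\times2$ Gaussian matrix. Its least singular value is at least $s/\sqrt2$ if each column has distance at least $s$ from the span of the other. Each of these distances has the $\chi_{\kappa-1}$ distribution, so it is below $s$ with probability at most $s^{\kappa-1}$. Take $s=(8n^2)^{-1/(\kappa-1)}$. With probability at least $3/4$, for all $i,j$ and $\lambda,\mu\ge0$,
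$$|\lambda z_i-\mu z_j|\le\Lambda\|\lambda u_i-\mu u_j\|,\qquad\Lambda=Cn^\epsilon t.$$
By Markov's inequality, each of the bounds $\|S\|_F^2\le8\kappa$ and $\sum_i\|u_i\|^2\le8\kappa\sigma_1^2$ fails with probability at most $1/8$. Assume all three events hold.

**Solving (3).** For each chart $T$, let $U_T$ have rows $T(u_i)$. There are $O(n^\kappa)$ patterns $D=\operatorname{diag}(\mathbb 1[U_Tv\ge0])$, and they can be enumerated in time $n^{O(\kappa)}$. As in [2], introduce two vectors $v_{T,D},v'_{T,D}$ in the cone $\{v:(2D-I)U_Tv\ge0\}$. Their prediction and cost are
$$\sum_{T,D}DU_T(v_{T,D}-v'_{T,D})\qquad\text{and}\qquad\sum_{T,D}\big(\|v_{T,D}\|+\|v'_{T,D}\|\big).$$
Every feasible point is a sketch network. Conversely, merging neurons with the same chart, pattern and sign preserves predictions and does not increase cost. Thus (3) is a convex program of size $n^{O(\kappa)}$.

Since $s=s_+-(-s)_+$, each term $\pm(v^TT(Sx))_+$ has the form in Lemma 1(3), with $\sum_j\|v_j\|\le3\|S\|_F\|v\|$. So the returned network has objective at most the value of (3).

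**The ratio.** Proposition 1(a), applied to $z/\Lambda$, bounds this value by
$$\mathcal L(z,y)+C\bar\beta\Lambda n.$$
Proposition 1(b) gives a prediction error of norm at most $C\Lambda\tau\sigma_1$, and hence the bound
$$\mathcal L(z,y)+C\bar\beta\Lambda\big(\rho\tau+\sqrt{n/\tau}\big).$$
If $\sqrt n\le\rho<\infty$, take $\tau=(n/\rho^2)^{1/3}$. Both terms in parentheses then equal $(n\rho)^{1/3}$. By (6), we obtain the ratios $Cn^{1+\epsilon}$ and $Cn^\epsilon(n\rho)^{1/3}$. Finally, $\phi=0$ is feasible and has ratio at most $\rho$, which covers $\rho\le\sqrt n$. ∎

### A.4 Proof of Proposition 2

The classes $\mathcal F_l$ are increasing, convex, symmetric and closed under adding constants. Their members are 1-Lipschitz, and they are invariant under $g\mapsto r^{-1}g(c+r\,\cdot)$ for $r>0$. By induction on the layers, $f=f_\theta(\cdot,1)$ belongs to $\mathcal R_1(\theta)\mathcal F_L$.

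For a ball $B\subset\mathcal V$, define the seminorm
$$\alpha_l(g,B)=\inf\{t>0:\ g=A+e\text{ on }B,\ A\text{ affine},\ e\in t\mathcal F_l\}.$$
Draw $p_0,\dots,p_{h-1}$ independently and uniformly from $P$. Let $B_j$ be the closed ball of radius $2\eta^j$ around $c_j=\sum_{i<j}\eta^ip_i$. These balls are nested. With $\Gamma=(5h+2)/(\gamma\vartheta)$, we claim that
$$\mathbb E\,\alpha_l(g,B_j)\le\Gamma^{l-1}\vartheta^j\qquad(g\in\mathcal F_l,\ 0\le j\le h).\tag{7}$$

For $l=1$ the left side is zero. Assume (7) for $l$, and fix $g\in\mathcal F_l$. By subadditivity, it suffices to prove the bound at level $l+1$ for $g_+$. Put
$$\alpha_j=\alpha_l(g,B_j),\qquad\mu_j=\inf\{t>0:\ g\text{ agrees on }B_j\text{ with a member of }t\mathcal F_l\}.$$
Let $\lambda_j=\mu_j$ if $g$ has a zero in $B_j$, and $\lambda_j=0$ otherwise. Then $\lambda_{j+1}\le\lambda_j\le1$.

If $g$ has no zero in $B_j$, then $g_+$ equals $g$ or $0$ there. Otherwise $\alpha_{l+1}(g_+,B_j)\le\mu_j$. In both cases,
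$$\alpha_{l+1}(g_+,B_j)\le\alpha_j+\lambda_j.\tag{8}$$

The main step is the inequality
$$\mathbb E[\lambda_{j+1}\mid p_0,\dots,p_{j-1}]\le\vartheta\lambda_j+5\alpha_j/\gamma.\tag{9}$$
It is immediate if $\lambda_j\le5\alpha_j/\gamma$. Otherwise $\lambda_j=\mu_j$, and we can choose $t$ with $\alpha_j<t<\gamma\mu_j/5$. On $B_j$, write
$$g(x)=v^T(x-c_j)+b+e(x),\qquad v\in\mathcal V,\quad e\in t\mathcal F_l,\quad e(c_j)=0.$$
Since $\mu_j\le\|v\|+t$, we have $\|v\|\ge4t/\gamma$. Suppose $g(x)=0$ for some $x\in B_{j+1}$. Then $|e(x)|\le2t\eta^j$ and $\|x-c_j-\eta^jp_j\|\le2\eta^{j+1}$, so
$$|v^Tp_j+\eta^{-j}b|\le2t+2\eta\|v\|\le\gamma\|v\|.$$
As $P$ is scattered, this event has conditional probability at most $\vartheta$. This proves (9).

Iterating (9) and using the induction hypothesis gives
$$\mathbb E\lambda_j\le\vartheta^j\Big(1+\frac{5h\,\Gamma^{l-1}}{\gamma\vartheta}\Big).$$
Together with (8), this proves (7) for $l+1$.

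Finally, $\langle y,\cdot\rangle$ annihilates affine functions, so rescaling gives
$$\langle y,f(c_h+\eta^h\,\cdot)\rangle\le\omega\,\eta^h\,\alpha_L(f,B_h).$$
The expectation of the left side is $y^Tf_\theta(X)/n$. Apply (7) with $j=h$. ∎

### A.5 Proof of Theorem 2

We begin with two facts used in both reductions.

**Lemma 2.** Suppose a distribution on the unit ball of $\mathcal V$ gives mass at most $4/k$ to every slab of half-width $\gamma$, where $\nu^2\le k\le\nu^{O(1)}$. Then $k$ independent samples are $(\gamma,\nu^2/k)$-scattered with probability $1-o(1)$ as $\nu\to\infty$.

*Proof.* Slabs have VC dimension $O(\nu)$. By the relative Vapnik–Chervonenkis inequality [19, Theorem 5.1], with probability at least $1-1/k$ the empirical mass of every slab is at most twice its true mass plus $C\nu\log k/k$. ∎

**From norms to objectives.** Samples of a nested dataset have norm at most 3. Choose $\beta$ so that $\bar\beta\in[3n^{-a},6n^{-a}]$. Then $\rho\le n^a$.

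Suppose that in one case some network with $\bar{\mathcal R}\le\Phi_{\rm yes}$ has zero loss. Suppose that in the other, every network with $\mathcal R_1\le\Phi_{\rm no}$ has $y^Tf_\theta(X)\le n/2$. The latter inequality forces loss at least $1/4$, for each of our losses and for $\frac1n\|z-y\|^2$. The two cases therefore satisfy, respectively,
$$p^*\le\bar\beta\Phi_{\rm yes}\qquad\text{and}\qquad p^*\ge\min\{1/4,\ \bar\beta\Phi_{\rm no}\}.\tag{10}$$

**Construction.** Fix an integer $H>(2L+3)/\epsilon$. Let $u^*$ be the point of $[0,1]$ nearest to $(2a-1)/3$. Then
$$\min\{a-u^*,\ (1+u^*)/2\}=\psi(a).$$
Put $h=\lfloor u^*H\rfloor$, and use Assumption 1 with $c=5h+7$. Set
$$N=q^{H-h},\qquad\gamma=\frac1{\nu^2q},\qquad\vartheta=\frac{\nu^2}q,\qquad\eta=\frac\gamma4,\qquad\mathcal V=\mathbb R^\nu.$$

Take $q+2N$ challenge samples. The first $q$ form $P$. Call the next $N$ samples $p_i^+$. Add $\lfloor q/2\rfloor$ modulo $q$ to the last coordinate of each remaining sample, and call the results $p_i^-$. Let $Q$ consist of the points $\pm p_i^+$ with label $1$ and the points $\pm p_i^-$ with label $-1$.

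Divide all points by $\nu q$ and form the nested dataset. It has $n=4q^H$ samples, and $d=\nu+1\le n^\epsilon$.

**LWE samples.** With probability $1-o(1)$, all errors and secret coordinates have magnitude at most $\nu$. Then $w=(-\mathbf s,1)$ has $\|w\|_1\le\nu^2$. Write $\tilde p=\nu qp$ for the unscaled points.

Each integer $w^T\tilde p$ has magnitude at most $\nu^2q=\eta^{-1}/4$. It is within $\nu$ of $q\mathbb Z$ for points of $P$ and positive points of $Q$. It is within $\nu+1$ of $q/2+q\mathbb Z$ for negative points of $Q$. In particular, it takes at most $C\nu^3$ values.

On the dataset, the linear function
$$I(x)=\nu q\,\eta^{-h}w^Tx=\sum_{j=0}^h\eta^{j-h}\,w^T\tilde p_j$$
takes at most $(C\nu^3)^{h+1}$ values, all integers. Its residue modulo $\eta^{-1}$ determines $w^T\tilde p_h$, and hence the label. Write $y(\iota)$ for the label at value $\iota$.

Let $\operatorname{hat}(t)=(t+1)_+-2t_++(t-1)_+$. The two-layer network
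$$\sum_\iota y(\iota)\operatorname{hat}(I(x)-\iota)$$
interpolates the data, with the constant feature supplying the biases. Each neuron has norm at most $C\nu^3q\eta^{-h}$. By Lemma 1(2), the network has $\bar{\mathcal R}\le C\nu^{5h+6}q^{h+1}$. For large $\nu$, we may take
$$\Phi_{\rm yes}=q^{h+2}.$$

**Uniform samples.** A unit vector $u$ has a coordinate of magnitude at least $\nu^{-1/2}$. Conditional on the other coordinates of $p$, the value $u^Tp$ is uniform on $q$ values spaced at least $\gamma$ apart. Every slab therefore has mass at most $3/q$. By Lemma 2, $P$ is $(\gamma,\vartheta)$-scattered with probability $1-o(1)$.

Both label classes of $Q$ are symmetric and they have equal size, so $\langle y,\cdot\rangle$ annihilates affine functions. To bound $\omega$, fix $N$ points $p_i$ in the unit ball. For independent uniform signs $\varepsilon_i$, let
$$r_l=\mathbb E\sup\Big\{\Big|\sum_i\varepsilon_ig(p_i)\Big|:\ g\in\mathcal F_l,\ g(0)=0\Big\}.$$
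Then $r_1\le\sqrt N$. On the unit ball, a member of $\mathcal F_{l+1}$ vanishing at zero is an absolutely convex combination of functions $(g+b)_+-b_+$ with $g\in\mathcal F_l$, $g(0)=0$ and $|b|\le1$. Composing with the ReLU at most doubles such a Rademacher average [20, Theorem 4.12]. Hence $r_{l+1}\le2r_l+3\sqrt N$, and $r_L\le5^L\sqrt N$.

The points $p_i^+$ and $p_i^-$ are all independent and identically distributed. Swapping each pair at random gives $\mathbb E\omega\le5^L/\sqrt N$. Thus $\omega\le\nu/\sqrt N$ with probability $1-o(1)$.

Since $\gamma\vartheta=q^{-2}$, Proposition 2 yields
$$\frac1n\,y^Tf_\theta(X)\le C\nu\,q^{-(H-h)/2-2h+2L-2}\,\mathcal R_1(\theta).$$
For large $\nu$, we may take
$$\Phi_{\rm no}=q^{2h+(H-h)/2-2L}.$$

**The gap.** The ratio between the two bounds in (10) is at least
$$C^{-1}\min\{q^{aH-h-2},\ q^{(H+h)/2-2L-2}\}\ \ge\ C^{-1}q^{H\psi(a)-2L-3}.$$
For large $\nu$ this exceeds $n^{\psi(a)-\epsilon}$. An approximation of $p^*$ within that factor would therefore distinguish the two kinds of samples. For the squared loss, use the same construction with $a=2$. ∎

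### A.6 Proof of Theorem 3

We reduce from positive 1-in-3-SAT, which is NP-complete [21]. It asks for a Boolean assignment in which each of a given list of triples of variables sums to one.

**Lemma 3.** Fix $h$. A randomized polynomial-time reduction produces a rational subspace $V\subset\mathbb R^J$, a partition of the coordinates into blocks, and an integer $s_1$. With probability $1-o(1)$:

- if the instance is satisfiable, $V$ contains a nonzero 0/1 vector supported on $s_1$ blocks;
- otherwise, every $Z\in V$ has at least $4h^2s_1$ blocks containing an entry of magnitude at least $J^{-7}\|Z\|_\infty$.

Here $\|Z\|_\infty$ is the largest magnitude of an entry.

*Proof.* Let $s$ be the number of variables, which we may assume large. Put
$$U=s^{22},\qquad W=s^2(sU)^{10},\qquad N=2sW.$$
Split $[N]$ into $2s$ groups of size $W$, one for each variable and truth value. Let $A\in\mathbb Z^{10s\times N}$ have independent entries, each the difference of two independent uniform elements of $[U]$.

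Let $\ell(z)$ be the sum of $z$ over the two groups of the first variable. Define $\mathcal C\subseteq\ker A$ by two families of equations:

- for each variable, the sum of $z$ over its two groups equals $\ell(z)$;
- for each triple, the sum of $z$ over its three "true" groups equals $\ell(z)$.

Let $V_0$ be the space of symmetric $N\times N$ matrices $Z$ whose columns $Z_j$ lie in $\mathcal C$ and satisfy $Z_{jj}=\ell(Z_j)$. Its blocks are the rows.

*Satisfiable instances.* Fix a satisfying assignment. Let $Y$ count the ways to choose one column of $A$ from each of the $s$ selected groups so that the chosen columns sum to zero.

Let $P_j$ be the probability that $j$ independent entries sum to zero. An entry has nonnegative characteristic function. Fourier inversion therefore shows that $P_j$ is the largest point mass of the sum, and Hölder's inequality gives $P_{s-j}\le P_s^{1-j/s}$. Also $P_s\ge1/(sU)$, because it is a collision probability on at most $sU$ values. Grouping pairs of choices by their number $j$ of common columns gives
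$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_j\binom sjW^{-j}\Big(\frac{P_{s-j}}{P_s}\Big)^{10s}\le\Big(1+\frac{(sU)^{10}}W\Big)^s\le e^{1/s}.$$
So $Y>0$ with probability $1-o(1)$. If $z$ is the indicator of such a choice, then $zz^T\in V_0$ has $s$ nonzero rows.

*A property of $A$.* With probability $1-o(1)$, no two orthonormal vectors of $\ker A$ have all their entries outside a common set of $\lfloor1.5s\rfloor$ coordinates bounded by $1/(NU)$.

To see this, restrict such vectors to that set and round toward zero to multiples of $1/(sU)$. The results $u,u'$ satisfy $\|Au\|_\infty,\|Au'\|_\infty\le3$ and have Gram determinant at least $1/2$. By Cauchy–Binet, some $2\times2$ minor of $(u,u')$ has magnitude at least $1/(2s)$.

Fix $u,u'$ and a row of $A$, and condition on its entries outside the two coordinates of this minor. The two remaining entries must lie in a square of side $24s$, which has probability at most $(25s/U)^2$. A union bound over supports and rounded vectors gives
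$$N^{1.5s}(3sU)^{3s}(25s/U)^{20s}\le\big(Cs^{42.5}U^{-2}\big)^s=o(1).$$

*Unsatisfiable instances.* Let $Z\in V_0$ with $\|Z\|_\infty=1$. Suppose at most $1.5s$ rows contain an entry of magnitude at least $N^{-13}$. A unit eigenvector whose eigenvalue has magnitude at least $N^{-10}$ lies in $\mathcal C$. Its entries outside those rows are at most $N^{-2.5}\le1/(NU)$. By the property of $A$, there is only one such eigenvalue, counted with multiplicity. Hence
$$Z=\lambda uu^T+E,\qquad|\lambda|\ge1,\quad u\in\mathcal C,\quad\|u\|=1,\quad\|E\|_{\rm op}\le N^{-10}.$$

The diagonal equations now give $|u_j(u_j-\ell(u))|\le N^{-9}$. So each $u_j$ is within $N^{-4.5}$ of $0$ or of $\ell(u)$. Since $\|u\|=1$, we have $|\ell(u)|\ge N^{-1/2}/2$. Thus $u/\ell(u)$ is within $2N^{-4}$ of a 0/1 vector in every coordinate. The variable sums and triple sums of this 0/1 vector are integers at distance less than one from 1, so they equal 1. It encodes a satisfying assignment, a contradiction.

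*Amplification.* Take $V=V_0^{\otimes t}$ with $1.5^t\ge4h^2$, and index its blocks by $t$-tuples of rows. Put $J=N^{2t}$ and $s_1=s^t$. In the satisfiable case, use $(zz^T)^{\otimes t}$.

In the other case, both the number of heavy blocks and the threshold multiply under tensor products. Indeed, view an element of a product of two spaces as a matrix. Apply the bound for the first space to the column through a largest entry. Then apply the bound for the second space to the row through one heavy entry in each block found. We obtain $(1.5s)^t$ blocks at threshold $N^{-13t}\ge J^{-7}$. ∎

**Construction.** Fix $h>(3L+3)/\epsilon$ and apply Lemma 3. Let $\mathcal V$ be the direct sum of $J^{10}$ copies of $V$, and let $\Pi$ be the orthogonal projection onto it. Put
$$\nu=J^{11},\qquad k=J^{30h},\qquad\gamma=\frac1{\nu^3k},\qquad\vartheta=\frac{\nu^2}k,\qquad\eta=\frac\gamma4.$$
Choose a dyadic $\zeta$ with $J^{-9/h}\le\zeta^{s_1}\le J^{-8/h}$.

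To draw $\tilde p\in\mathbb Z^\nu$, treat every block of every copy independently. Set it to zero with probability $\zeta$, and otherwise fill it with independent uniform elements of $[k]$. Let $P$ consist of $k$ independent points $\Pi\tilde p/(\nu k)$.

Let $Q$ consist of two copies of $0$ with label $1$, and the two points $\pm\Pi\mathbf 1/(\nu k)$ with label $-1$. These labels annihilate affine functions, and $\omega\le1$. The nested dataset has $n=4k^h$ and $d\le n^\epsilon$.

**Satisfiable instances.** Let $w_i\in\mathcal V$ be the 0/1 vector from Lemma 3, placed in copy $i$. A fixed $h$-tuple from $P$ is orthogonal to $w_i$ with probability at least $\zeta^{s_1h}\ge J^{-9}$, independently over $i$. Except with probability $k^he^{-J}=o(1)$, every tuple is orthogonal to some $w_i$.

The functions $I_i(x)=\nu k\eta^{-h}w_i^Tx$ take integer values on the dataset. At each positive sample, at least one of them vanishes. At a negative sample none vanishes, since $I_i\equiv\pm\|w_i\|_1\not\equiv0$ modulo $\eta^{-1}$. Therefore
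$$2\sum_i\operatorname{hat}(I_i(x))-1$$
has zero hinge loss. By Lemma 1(2) it has $\bar{\mathcal R}\le C\nu^3k\eta^{-h}$, so we may take $\Phi_{\rm yes}=k^3\eta^{-h}$.

**Unsatisfiable instances.** A unit vector $u\in\mathcal V$ has at least $4h^2s_1$ blocks containing an entry of magnitude at least $J^{-7}/\nu\ge\nu^{-2}$. All of these blocks are zero in $\tilde p$ with probability at most $J^{-32h}\le1/k$.

Otherwise, condition on which blocks are zero and on all entries of $\tilde p$ except one such heavy coordinate in a nonzero block. Then $u^Tp$ is uniform on $k$ values spaced at least $\gamma$ apart. Every slab thus has mass at most $4/k$, and Lemma 2 applies.

We have $\vartheta^h\le k^{1-h}$ and $\gamma\vartheta\ge k^{-3}$. By Proposition 2, we may take $\Phi_{\rm no}=k^{h-3L}\eta^{-h}$.

**The gap.** Since $\eta^{-h}\le k^{h+2}$, we have $\Phi_{\rm no}=o(n^2)$. With $a=2$, the ratio between the bounds in (10) is therefore
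$$\Phi_{\rm no}/\Phi_{\rm yes}=k^{h-3L-3}>n^{1-\epsilon}$$
for large instances. An algorithm with ratio $n^{1-\epsilon}$ would put NP in BPP. ∎

### A.7 Proof of Corollary 1

By homogeneity and the AM–GM inequality, the optimal weight decay is $L\Phi^{2/L}$, where $\Phi$ is the infimum of $\prod_l\|W_l\|_F$ over interpolating networks [3]. Cauchy–Schwarz, applied layer by layer, gives $\mathcal R_1\le\prod_l\|W_l\|_F$.

For the upper bound, run the algorithm with the loss replaced by the interpolation constraint. Appendix A.3 gives $\operatorname{tr}\Sigma\le\Phi$ and, with probability at least $1/2$, an interpolating sketch network of cost at most $Cn^{1+\epsilon}\Phi$ with $\|S\|_F\le C$.

This is a standard three-layer network whose first layer is $(\pm Sx)_+$. After balancing the incoming and outgoing weights of each second-layer neuron, its product of Frobenius norms is at most $C\|S\|_F\operatorname{cost}(\phi)$. Each further layer can be inserted through $s=s_+-(-s)_+$ at the cost of a factor 2. Rescaling the layers gives ratio $O(n^{2(1+\epsilon)/L})$.

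For the lower bound, use Appendix A.5 with $a=2$. The same balancing and insertion give $\Phi\le C\Phi_{\rm yes}$ for LWE samples. For uniform samples, every interpolant has $\mathcal R_1>\Phi_{\rm no}$, so $\Phi\ge\Phi_{\rm no}$. Raising this gap to the power $2/L$ proves the claim. ∎
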